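# Approximate Löwner optimality of exact multiresponse designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of multiresponse experiments under a budget $B$ that may allow far fewer experiments than there are parameters. In general, no design is best for the Löwner ordering. We show that this ordering can still be optimized approximately, if the error is measured by a rank. For rational information matrices of any rank and positive rational costs, a deterministic polynomial-time algorithm finds a feasible design $S$ with the following property. For every $\varepsilon\le 1/4$, the information matrix $M(S)$ dominates that of *every* design of cost $\varepsilon B$ on a subspace of codimension at most $C\varepsilon\operatorname{rank}M(S)$. The constant $C$ is absolute, though very large.

With $m$ parameters, a single design of size $O(n/\varepsilon)$ therefore matches the $A$- and $E$-optimal designs of size $n$, in every linear parametrization, once its $\varepsilon m$ smallest eigenvalues are set aside. Unless $P=NP$, the order $1/\varepsilon$ cannot be improved in polynomial time, even for one of these criteria alone.

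**Keywords:** Optimal design of experiments, Löwner ordering, Multiresponse experiments, Parallel sum, Polynomial-time approximability.

## 1 Introduction and statement of the problem

Optimal design of experiments asks which measurements should be made in order to estimate a vector of parameters as precisely as possible [9,18]. We deal with *multiresponse* experiments, which may return any number of linear combinations of the parameters. Designs are *exact*: each experiment is either performed once or not at all.

Strong guarantees are known when the number of selected experiments is at least of the order of the number of parameters [1,15,21]. Bouhtou, Gaubert and Sagnol [5] (see also [20]) considered the *under-instrumented* situation, where these results do not apply. They recall that the experimenter would like to maximize the information matrix for the Löwner ordering. As this problem is ill-posed, they maximize its rank, or the trace of its $p$-th power for $0<p\le1$. They obtain the factor $1-1/e$ by submodularity, and they note that Kiefer's criteria with $p\le 0$ admit no approximation factor unless $P=NP$.

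In this article we return to the Löwner ordering itself, and use the rank to measure by how much it fails. Section 2 constructs fractional designs and Section 3 rounds them. Section 4 contains the main theorem and a hardness result of matching order.

We write $[s]=\{1,\dots,s\}$. The cones of positive semidefinite and positive definite $m\times m$ matrices are $\mathbb S_m^+$ and $\mathbb S_m^{++}$, and $X\preceq Y$ means $Y-X\in\mathbb S_m^+$. Eigenvalues are numbered in increasing order. Experiment $i\in[s]$ costs $c_i>0$ and returns $\mathbf y_i=A_i\boldsymbol\theta+\boldsymbol\epsilon_i$, where $\boldsymbol\theta\in\mathbb R^m$ and the errors are uncorrelated with unit variance. With $M_i=A_i^TA_i$, a design $S\subseteq[s]$ has information matrix and cost

$$M(S)=\sum_{i\in S}M_i,\qquad c(S)=\sum_{i\in S}c_i .$$

The input consists of the matrices $M_i\in\mathbb S_m^+$, the costs and a budget $B>0$. Running times refer to rational data. The existence statements hold for real data, with the same proofs.

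**Definition 1.1** For symmetric matrices $X,Y$ and a real $d\ge0$, we write $X\preceq_d Y$ if $X-Y$ has at most $d$ positive eigenvalues.

Equivalently, the quadratic form $Y-X$ is nonnegative on a subspace of codimension at most $d$. Equivalently again, $X\preceq Y+R$ for some $R\succeq0$ of rank at most $d$. Such relations can be added or chained, and their indices then add up. They are invariant under congruence, hence under linear changes of parameters.

The statistical meaning is direct. If $M(T)\preceq_d M(S)$, then $(P+M(S))^{-1}\preceq_d(P+M(T))^{-1}$ for every prior precision $P\succ0$. So $S$ estimates all linear combinations in a subspace of codimension at most $d$ at least as precisely as $T$.

The continuous theory indicates what one can hope for. Take unit costs, suppose that $M([s])\succ0$, and let $M^*$ be the information matrix of a continuous $D$-optimal design of mass $B$. The equivalence theorem of Kiefer and Wolfowitz [14,9] gives $\operatorname{trace}(M^*)^{-1}M_i\le m/B$. Hence $M(T)\preceq_{m|T|/B}M^*$ for all $T$. However, $M^*$ may owe everything to tiny weights on very large matrices, in which case no exact design resembles it.

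We prove in Theorem 4.1 that the same conclusion nevertheless holds for an exact design, up to an absolute constant. One can compute $S$ with $c(S)\le B$ such that

$$M(T)\preceq_d M(S),\qquad d=C\,\frac{c(T)}{B}\operatorname{rank}M(S),\qquad\text{whenever } c(T)\le B/4. \tag{1}$$

The exceptional directions depend on $T$. The value of $C$ given by our proof is far too large for practical use. Its interest is that it does not depend on $m$, $s$, $B$, the ranks or the condition numbers.

The closest earlier work comes from social choice. When the $M_i$ are diagonal, the coordinates can be viewed as voters with additive utilities. Then (1), with $m$ in place of the rank, says that $S$ is an *approximately stable committee*. Jiang, Munagala and Wang [13] proved that such committees exist, with constant $32$, for all monotone utilities. Their algorithm is polynomial when the rivals $T$ have bounded size. For rivals of any size, [17] gives a polynomial algorithm whose guarantee is relaxed in terms of utility. Rivals of size one lead to the Condorcet winning sets of [6].

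We borrow from [13] the plan of building a lottery, passing to a quantile and iterating. Their iteration discards the satisfied voters, and this has no direct analogue for matrices. An experiment that is large on the remaining subspace may bring no information about it, because of confounding with the other parameters. We work instead in the whole space and keep track of a low-rank defect.

## 2 Parallel sums and fractional designs

For $A\in\mathbb S_m^+$ and $Y\in\mathbb S_m^{++}$, the *parallel sum* of Anderson and Duffin [2] and the *leverage* of $A$ are

$$A:Y=Y-Y(A+Y)^{-1}Y,\qquad \ell(A\mid Y)=\operatorname{trace}A(A+Y)^{-1}=\operatorname{trace}Y^{-1}(A:Y).$$

The parallel sum commutes with congruences, and the leverage is invariant under them. In proofs we may therefore assume $Y=I$. Then $A:I=I-(I+A)^{-1}$, and an eigenvalue $\lambda$ of $A$ contributes $\lambda/(1+\lambda)$ to the leverage.

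**Lemma 2.1** *Let $A,X\in\mathbb S_m^+$ and $Y,Y'\in\mathbb S_m^{++}$.*

1. *We have $0\preceq A:Y\preceq A$ and $A:Y\preceq Y$. The map $Y\mapsto A:Y$ is order preserving.*
2. *If $Y\preceq\lambda Y'$ with $\lambda\ge1$, then $\ell(A\mid Y')\le\lambda\,\ell(A\mid Y)$.*
3. *We have $\ell(A\mid Y+X)\ge\operatorname{trace}(Y+X)^{-1}(A:Y)$.*

**Proof.** Part 1 follows from the formula $\mathbf x^T(A:Y)\mathbf x=\min_{\mathbf y}\big[\mathbf y^TA\mathbf y+(\mathbf x-\mathbf y)^TY(\mathbf x-\mathbf y)\big]$. Part 2 follows from $A+Y\preceq\lambda(A+Y')$. Part 3 follows from $A:(Y+X)\succeq A:Y$. $\square$

We shall solve two fixed point equations, which resemble those defining $M$-estimators of scatter [16].

**Lemma 2.2** *Let $F:\mathbb S_m^{++}\to\mathbb S_m^{++}$ be order preserving, with $aI\preceq F(Y)\preceq bI$ for all $Y$, where $a>0$. Let $0<\delta<1$. With $O(m\delta^{-1}\log(2b/a))$ evaluations of $F$, one finds $Y$ such that*

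$$F(Y)\preceq Y\preceq(1+\delta)F(Y).$$

*This matrix, and all those at which $F$ is evaluated, have bit size polynomial in $m$, $1/\delta$ and the bit sizes of $a,b,\delta$.*

**Proof.** Let $K$ be the least integer with $(1+\delta/3)^K\ge(2b/a)^m$, and put $\zeta=a\delta/(3K+3)$. Start from $Y_0=2bI$. For $0\le k<K$, obtain $Y_{k+1}$ by rounding the entries of $F(Y_k)+(K-k)\zeta I$ to the nearest multiples of $\zeta/m$.

The rounding error has norm at most $\zeta/2$. Hence the matrices $D_k=Y_{k+1}-F(Y_k)$ are nonincreasing and satisfy $0\preceq D_k\preceq(a\delta/3)I$. Since $Y_1\preceq Y_0$, induction gives $Y_0\succeq Y_1\succeq\dots\succeq Y_K\succeq aI$.

Some $k<K$ therefore satisfies $\det Y_k\le(1+\delta/3)\det Y_{k+1}$. All eigenvalues of $Y_{k+1}^{-1}Y_k$ are at least $1$, so they are all at most $1+\delta/3$. Thus

$$F(Y_k)\preceq Y_k\preceq(1+\delta/3)Y_{k+1}\preceq(1+\delta/3)^2F(Y_k)\preceq(1+\delta)F(Y_k).\qquad\square$$

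Until the end of Section 3 we fix $\eta>0$ and ignore the budget. The costs will be rescaled in Section 4.

**Definition 2.3** A *certificate of level $\beta$ and defect $d$* consists of a design $S$ and matrices $0\preceq N_i\preceq M_i$, for $i\in S$, such that $Z=\eta I+\sum_{i\in S}N_i$ satisfies the following conditions.

- (a) For all $i\in S$, we have $\operatorname{trace}Z^{-1}N_i\le c_i$.
- (b) There is $R\succeq0$ of rank at most $d$ such that $\ell(M_i\mid Z+R)\le\beta c_i$ for all $i\notin S$.

Condition (a) says that $Z$ does not rely much on any one selected experiment. Condition (b) says that no other experiment would add much, if $d$ missing directions were supplied. The algorithm never needs to know $R$.

The next lemma bounds the weight of the experiments that remain too informative after a fractional design is added. The bound depends on the defect and not on the dimension.

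**Lemma 2.4** *Consider a certificate of level $\beta\in[1,2]$ and defect $d$, and put $U=[s]\setminus S$. Let $\kappa\in(0,1]$, $\delta\in(0,1/3]$ and $\mathbf w\in[0,1]^U$. One can compute $Y\succ0$ and matrices $H_i\succeq0$, for $i\in U$, such that, with $X=\kappa\sum_{i\in U}w_iH_i$,*

$$H_i\preceq M_i,\qquad H_i\preceq Y,\qquad\operatorname{trace}Y^{-1}H_i\le4c_i,\qquad Z+X\preceq Y\preceq(1+\delta)(Z+X).\tag{2}$$

*Call $i\in U$ **violated** if $\ell(M_i\mid Y)>(1+\delta)\beta c_i$. Then*

$$\sum_{i\text{ violated}}w_ic_i\le\frac{d}{\kappa\delta}.\tag{3}$$

**Proof.** Define

$$x_i(Y)=\frac{4c_i}{\max\{4c_i,\ \ell(M_i\mid Y)\}},\qquad H_i(Y)=x_i(Y)\,(M_i:Y).$$

By Lemma 2.1, both factors of $H_i(Y)$ are nondecreasing in $Y$. So $F(Y)=Z+\kappa\sum_iw_iH_i(Y)$ is order preserving, and it lies between $\eta I$ and $\eta I+M([s])$. Lemma 2.2 gives $Y$, and (2) holds with $H_i=H_i(Y)$.

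Take $R$ as in (b), and put $Q=Y^{-1}-(Y+R)^{-1}\succeq0$. Then $\operatorname{trace}QY=\operatorname{trace}R(Y+R)^{-1}\le d$. Write $\ell_i=\ell(M_i\mid Y)$. Since $Y\succeq Z$, parts 2 and 3 of Lemma 2.1 give

$$\beta c_i\ge\ell(M_i\mid Y+R)\ge\ell_i-\operatorname{trace}Q(M_i:Y).$$

Hence $\operatorname{trace}QH_i\ge x_i(Y)(\ell_i-\beta c_i)$.

Suppose that $i$ is violated. If $\ell_i\le4c_i$, the right-hand side is at least $\delta c_i$. If $\ell_i>4c_i$, it equals $4c_i(1-\beta c_i/\ell_i)\ge2c_i$. In both cases $\operatorname{trace}QH_i\ge\delta c_i$. Therefore

$$\kappa\delta\sum_{i\text{ violated}}w_ic_i\le\operatorname{trace}QX\le\operatorname{trace}QY\le d.\qquad\square$$

## 3 Rounding and reduction of the defect

For a symmetric matrix $E$ and $Y\succ0$, put $\|E\|_Y^2=\operatorname{trace}\big((Y^{-1}E)^2\big)$. Let $\rho>0$. Counting eigenvalues in the case $Y=I$ shows that

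$$E\preceq_{\|E\|_Y^2/\rho^2}\rho Y,\qquad\text{and}\qquad E\preceq_{\operatorname{trace}(Y^{-1}E)/\rho}\rho Y\quad\text{if }E\succeq0.\tag{4}$$

**Lemma 3.1** *Let $Y\succ0$, and let finitely many matrices $0\preceq H_j\preceq Y$ have weights $w_j\in[0,1]$ and costs $c_j>0$. One can compute a set $J$ such that*

$$c(J)\le2\sum_jw_jc_j,\qquad\Big\|\sum_jw_jH_j-\sum_{j\in J}H_j\Big\|_Y^2\le2\sum_jw_j\operatorname{trace}Y^{-1}H_j .$$

**Proof.** Put each $j$ in $J$ independently with probability $w_j$. The expected squared norm is $\sum_jw_j(1-w_j)\|H_j\|_Y^2$, and $\|H_j\|_Y^2\le\operatorname{trace}Y^{-1}H_j$. So each left-hand side has expectation at most half the corresponding right-hand side.

The sum of the two ratios (left-hand side over right-hand side) thus has expectation at most $1$. A ratio with zero denominator is omitted, its numerator being almost surely zero. This sum is an explicit quadratic function of the indicators of $J$. The method of conditional expectations finds $J$ for which it is at most $1$. $\square$

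Rounding alone does not preserve condition (a). We restore it by scaling down a few experiments, as in the coherence-reducing reweighting of Cohen et al. [8].

**Lemma 3.2** *In the situation of Lemma 2.4, suppose that $\sum_iw_ic_i\le W$, and let $0<\rho\le1/4$. One can compute $J\subseteq U$ with $c(J)\le2W$, and matrices $0\preceq\hat N_i\preceq\kappa M_i$ for $i\in J$, whose sum $\hat X$ satisfies*

$$\operatorname{trace}(Z+\hat X)^{-1}\hat N_i\le64\kappa c_i\quad(i\in J),\qquad(1-4\rho)X\preceq_{16\kappa^2W/\rho^2}\hat X+4\rho Z.\tag{5}$$

**Proof.** Lemma 3.1 and (2) give a set $J$ with $c(J)\le2W$ such that $E=X-\kappa\sum_{i\in J}H_i$ satisfies $\|E\|_Y^2\le V:=8\kappa^2W$.

Put $\hat N_i=\kappa\sigma_iH_i$, where initially $\sigma_i=1$. As long as some $i$ fails the first inequality of (5), halve $\sigma_i$. Since $Z\succeq\eta I$, this stops after at most $\log_2\big(2+\operatorname{trace}M_i/(\eta c_i)\big)$ halvings of each $\sigma_i$.

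Let $D$ be the set of indices halved at least once, and let $\hat Z=Z+\hat X$. The matrix $\hat Z$ only decreases during the procedure. Considering the last halving of $\sigma_i$, we see that at the end

$$\operatorname{trace}\hat Z^{-1}\hat N_i\ge32\kappa c_i\qquad(i\in D).\tag{6}$$

For the analysis, assume $Y=I$ and put

$$L=\kappa\sum_{i\in D}(1-\sigma_i)H_i,\qquad L'=\sum_{i\in D}\hat N_i,\qquad u=4\kappa\,c(D).$$

Then $X=\hat X+E+L$, and (2) gives $\operatorname{trace}(L+L')\le u$. We also have $\frac34I\preceq Z+X=\hat Z+E+L$. By (4), applied to $E$ and to $L$ with threshold $1/4$, the matrix $\hat Z$ has at most $16V+4\operatorname{trace}L$ eigenvalues below $1/4$.

Now compute $\operatorname{trace}\hat Z^{-1}L'$ in an eigenbasis of $\hat Z$. Since $L'\preceq\hat Z$, each eigenvalue below $1/4$ contributes at most $1$. The others contribute at most $4\operatorname{trace}L'$ in total. With (6), we obtain

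$$8u\le\operatorname{trace}\hat Z^{-1}L'\le16V+4\operatorname{trace}(L+L')\le16V+4u .$$

Hence $\operatorname{trace}L\le u\le4V$.

Applying (4) again gives $X\preceq_e\hat X+2\rho Y$, with $e=V/\rho^2+4V/\rho\le2V/\rho^2$. Since $Y\preceq2(Z+X)$, the second inequality of (5) follows. $\square$

The following proposition is the central step. It halves the defect, at a cost proportional to the defect and with an arbitrarily small loss in the level.

**Proposition 3.3** *Let $1/\delta\ge50$ be an integer. A certificate of level $\beta\in[1,2]$ and defect $d\ge1$ can be extended to one of level $(1+12\delta)\beta$ and defect $d/2$, by adding experiments of total cost at most $2^{40}\delta^{-30}d$.*

**Proof.** We may assume that $U=[s]\setminus S$ is nonempty. Set

$$q=64\,\delta^{-6},\qquad\rho=\frac{\delta}{8q},\qquad\kappa=\frac{\delta^2\rho^2}{128q}=2^{-31}\delta^{22},\qquad W=\frac{d}{\kappa\delta^2}.$$

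With these values, the right-hand side of (3) is $\delta W$.

*Step 1: a lottery.* We use iterative reweighting with capped weights, in the manner of [7,12]. Let $\omega=\min\{1,W/c(U)\}$ and $\tau=\max\{q,\lceil\delta^{-1}\log_2(1/\omega)\rceil\}$. Start with $w_i^1=\omega$ for all $i\in U$. In round $t=1,\dots,\tau$, apply Lemma 2.4 to $\mathbf w^t$, obtaining $Y^t$ and $X^t$, and put

$$w_i^{t+1}=\begin{cases}(1-\delta)\min\{1,2w_i^t\}&\text{if $i$ is violated in round $t$,}\\(1-\delta)\,w_i^t&\text{otherwise.}\end{cases}$$

By (3) and the inequality $(1-\delta)(W+\delta W)\le W$, we have $\sum_iw_i^tc_i\le W$ in every round.

Call a violation *heavy* if $w_i^t>1/2$, and *light* otherwise. By (3), the experiments with a heavy violation in a given round cost at most $2\delta W$ in total. So the set $\Omega$ of experiments with more than $\delta\tau$ heavy violations satisfies $c(\Omega)\le2W$.

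If $i$ has $v$ light violations, then

$$1\ge w_i^{\tau+1}\ge\omega\,2^v(1-\delta)^\tau\ge\omega\,2^{v-2\delta\tau},$$

so $v\le3\delta\tau$. Thus each $i\in U\setminus\Omega$ is violated in at most $4\delta\tau$ rounds.

*Step 2: an upper quantile of the lottery.* The map

$$G(Y)=Z+\frac1{\delta\tau}\sum_{t=1}^\tau X^t:Y$$

is order preserving, and it lies between $\eta I$ and $\eta I+\delta^{-1}M([s])$. Lemma 2.2 gives $\bar Y$ with $G(\bar Y)\preceq\bar Y\preceq(1+\delta)G(\bar Y)$. Put $P^t=X^t:\bar Y$. Then $Z\preceq\bar Y$ and $\sum_tP^t\preceq\delta\tau\bar Y$.

Assume for the moment that $\bar Y=I$, and let $i\in U\setminus\Omega$. By (2), we have $Y^t\preceq(1+\delta)(I+X^t)$. In every round where $i$ is not violated, parts 2 and 3 of Lemma 2.1 therefore give

$$(1+\delta)^2\beta c_i\ge\ell(M_i\mid I+X^t)\ge\operatorname{trace}(I-P^t)(M_i:I).$$

The sum of the matrices $I-P^t$ over these rounds is at least $(1-5\delta)\tau I$. Summing over these rounds, we find

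$$\ell(M_i\mid\bar Y)\le\frac{(1+\delta)^2}{1-5\delta}\,\beta c_i\qquad(i\in U\setminus\Omega).\tag{7}$$

*Step 3: choosing a few rounds.* By (2) and Lemma 2.1,

$$\operatorname{trace}\bar Y^{-1}P^t=\ell(X^t\mid\bar Y)\le\ell(X^t\mid Z)\le2\operatorname{trace}(Y^t)^{-1}X^t\le8\kappa W=8d/\delta^2 .$$

Apply Lemma 3.1 to the matrices $P^t\preceq\bar Y$, with weights $q/\tau$ and unit costs. We get a set $\mathcal T$ of at most $2q$ rounds such that

$$E=\frac1{\delta\tau}\sum_{t=1}^\tau P^t-\frac1{q\delta}\sum_{t\in\mathcal T}P^t\qquad\text{satisfies}\qquad\|E\|_{\bar Y}^2\le\frac{16d}{q\delta^4}=\frac{\delta^2d}4 .$$

By (4), $E\preceq_{d/4}\delta\bar Y$. Moreover $(1-\delta)\bar Y\preceq G(\bar Y)$, $q\delta\ge1$ and $P^t\preceq X^t$. It follows that

$$(1-2\delta)\bar Y\preceq_{d/4}Z+\sum_{t\in\mathcal T}X^t.\tag{8}$$

*Step 4: rounding the chosen rounds.* For each $t\in\mathcal T$, Lemma 3.2 gives $J^t$, $\hat N_i^t$ and $\hat X^t$. The index in (5) equals $d/(8q)$. Define

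$$S'=S\cup\Omega\cup\bigcup_{t\in\mathcal T}J^t,\qquad Z'=Z+\sum_{t\in\mathcal T}\hat X^t .$$

For $i\in S'\setminus S$, let $N_i$ be the sum of the $\hat N_i^t$ over the $t\in\mathcal T$ with $i\in J^t$. This sum may be empty. The added cost is at most $(2+4q)W\le2^{40}\delta^{-30}d$.

For a new experiment, $N_i\preceq2q\kappa M_i\preceq M_i$. Since $Z'\succeq Z+\hat X^t$, we also have $\operatorname{trace}(Z')^{-1}N_i\le128q\kappa c_i\le c_i$. For an old experiment, condition (a) persists because $Z'\succeq Z$.

It remains to check (b). Add the second inequalities of (5) over $t\in\mathcal T$, and use $4\rho|\mathcal T|\le\delta$ and $4\rho\le\delta$. This gives

$$(1-\delta)\Big(Z+\sum_{t\in\mathcal T}X^t\Big)\preceq_{d/4}Z'.$$

Together with (8), this shows that $(1-3\delta)\bar Y\preceq Z'+R'$ for some $R'\succeq0$ of rank at most $d/2$. By (7) and part 2 of Lemma 2.1, every $i\notin S'$ satisfies

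$$\ell(M_i\mid Z'+R')\le\frac{(1+\delta)^2}{(1-5\delta)(1-3\delta)}\,\beta c_i\le(1+12\delta)\beta c_i .\qquad\square$$

**Theorem 3.4 (Certificates without defect)** *There is an absolute constant $C_0$ with the following property. Given $M_1,\dots,M_s\in\mathbb S_m^+$, positive costs and $\eta>0$, a certificate of level $2$ and defect $0$, with $c(S)\le C_0m$, can be computed in deterministic polynomial time.*

**Proof.** The empty design is a certificate of level $1$ and defect $m$, as one sees by taking for $R$ a large multiple of $I$. Apply Proposition 3.3 with $\delta_k=1/(50k^2)$, for $k=1,\dots,\lfloor\log_2m\rfloor+1$.

The level stays below $\exp(12\sum_k\delta_k)<2$. The final defect is less than $1$, so the final $R$ is zero. The total cost is at most $C_0m$, where

$$C_0=\Big\lceil2^{40}\sum_{k\ge1}(50k^2)^{30}\,2^{1-k}\Big\rceil<\infty .$$

Throughout, $1/\delta$, $q$, $1/\rho$ and $1/\kappa$ are polylogarithmic in $m$. The numbers of rounds, of halvings and of iterations in Lemma 2.2 are polynomial in the input size, and all operations are rational.

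Bit sizes do not compound from one stage to the next. Indeed, the bounds $a,b$ used in Lemma 2.2 depend only on the data and on $\delta$, so the matrices it returns have polynomial bit size. Each $H_i$ is a fixed expression in $M_i$, $c_i$ and one such matrix. Finally, $Z$ is always $\eta I$ plus a sum of polynomially many terms $\kappa\sigma_iH_i$. $\square$

## 4 Approximation factor for the Löwner ordering

The main result follows from Theorem 3.4, after the greedy algorithm for the rank criterion of [5] has been used to reduce the dimension. We state it in a slightly stronger form than (1), in which the rival may amplify the experiments that $S$ does not use.

**Theorem 4.1 (Approximate Löwner optimality)** *Let $C=12C_0+4$. Given $M_1,\dots,M_s\in\mathbb S_m^+$, positive costs and a budget $B$, one can compute in deterministic polynomial time a design $S$ with $c(S)\le B$ and the following property. For every $T\subseteq[s]$ with $c(T)\le B/4$ and every integer $h\ge1$,*

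$$h\,M(T\setminus S)\preceq_d M(S\setminus T),\qquad d=Ch\,\frac{c(T)}B\operatorname{rank}M(S).$$

*Taking $h=1$ and adding $M(S\cap T)$ to both sides gives (1).*

**Proof.** Discard the experiments that cost more than $B/4$, since no admissible $T$ contains one.

Build a design $S_0$ by repeatedly adding an experiment with the largest increase of rank per unit cost. Stop when $c(S_0)\ge B/4$, or when no experiment increases the rank. Then $c(S_0)\le B/2$. Let $r=\operatorname{rank}M(S_0)$. If $r=0$, all remaining matrices vanish and there is nothing to prove.

Put $\Delta_i=\operatorname{rank}M(S_0\cup\{i\})-r$. The rank is submodular, so each selected experiment gained at least $\Delta_i/c_i$ per unit cost. Under either stopping rule, it follows that $\Delta_i\le4rc_i/B$.

After a rational congruence, the range of $M(S_0)$ is spanned by the first $r$ coordinate vectors. The lower right block of $M_i$, of size $m-r$, then has rank $\Delta_i$. Taking the generalized Schur complement of that block gives

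$$M_i=(M_i'\oplus0)+R_i,\qquad M_i'\in\mathbb S_r^+,\quad R_i\succeq0,\quad\operatorname{rank}R_i=\Delta_i .\tag{9}$$

Apply Theorem 3.4 in dimension $r$ to the matrices $M_i'$, with costs $c_i'=2C_0rc_i/B$ and with a value of $\eta$ fixed below. This gives $S_1$, the matrices $N_i$ and $Z$, with $c(S_1)\le B/2$. We return $S=S_0\cup S_1$.

Fix $T$ and $h$, and put $A=M'(T\setminus S_1)$. By (b),

$$\ell(A\mid Z)=\sum_{i\in T\setminus S_1}\operatorname{trace}M_i'(A+Z)^{-1}\le\sum_{i\in T\setminus S_1}\ell(M_i'\mid Z)\le2c'(T\setminus S_1).$$

An eigenvalue of $Z^{-1}A$ above $1/(2h)$ contributes at least $1/(3h)$ to the left-hand side. Hence $hA\preceq_{6hc'(T\setminus S_1)}Z/2$. By (a) and (4), we also have $\sum_{i\in T\cap S_1}N_i\preceq_{2c'(T\cap S_1)}Z/2$. Adding these two relations and using $N_i\preceq M_i'$, we get

$$h\,M'(T\setminus S_1)\preceq_{6hc'(T)}\eta I+M'(S_1\setminus T).\tag{10}$$

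We now remove the term $\eta I$. This needs an argument only when $h\le r/\min_ic_i'$, since otherwise $T$ is empty or the index exceeds $r$. It suffices to take $\eta$ below every positive eigenvalue of the finitely many matrices $hM'(T')-M'(S')$, with $S',T'\subseteq[s]$ and $h$ in this range. For rational data, rescale so that the $M_i'$ are integer matrices. Let $\Lambda\ge2$ be an integer bounding the norms of all these differences. The product of the nonzero eigenvalues of each difference is a nonzero integer. So $\eta=\Lambda^{-r}$ works, and it has polynomial bit size.

Finally, (9) and (10) give

$$hM(T\setminus S)\preceq hM(T\setminus S_1)\preceq_{4rc(T)/B}hM'(T\setminus S_1)\oplus0\preceq_{6hc'(T)}M'(S_1\setminus T)\oplus0\preceq M(S\setminus T).$$

The indices add up to at most $Chr\,c(T)/B$, and $r\le\operatorname{rank}M(S)$. $\square$

**Corollary 4.2 (One design for all criteria)** *Assume unit costs. Let $n\ge1$, $0<\varepsilon<1$ and $k=\lfloor\varepsilon m\rfloor$. One can compute in deterministic polynomial time a design $S$ of size at most $Cn/\varepsilon$ such that every design $T$ of size at most $n$ satisfies*

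$$\lambda_{j+k}(M(S))\ge\lambda_j(M(T))\qquad(1\le j\le m-k).$$

*In particular, $\lambda_{k+1}(M(S))\ge\lambda_1(M(T))$. If $M(T)$ is nonsingular, then for every $p<0$,*

$$\sum_{j>k}\lambda_j(M(S))^p\le\operatorname{trace}M(T)^p.$$

*The same $S$ satisfies these inequalities after any linear change of parameters, and after any prior information matrix is added to both designs.*

**Proof.** Take $B=Cn/\varepsilon$ in Theorem 4.1. Then $M(T)\preceq_kM(S)$, and Weyl's inequalities apply. The relation $\preceq_k$ is preserved by congruence and by adding a common matrix. $\square$

For the rank criterion, the greedy algorithm comes within $\varepsilon m$ of the optimum with only $\lceil n\ln(1/\varepsilon)\rceil$ experiments. For diagonal matrices, $O(n\log(2/\varepsilon))$ experiments also suffice to bring all but $\varepsilon m$ eigenvalues within a factor $2$ of the $E$-optimal value $\lambda$. Indeed, $\sum_j\min\{\lambda,M(S)_{jj}\}$ is submodular in $S$.

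One might therefore think that the factor $1/\varepsilon$ is the price of handling all criteria at once. The next theorem shows that, for general matrices, it is already needed for a single criterion. The reduction hides information in linear dependencies, as do the hardness proofs for sparse regression [11] and for designs under partition constraints [4].

**Theorem 4.3 (Optimality of the order $1/\varepsilon$)** *For every fixed integer $K\ge1$, it is NP-hard to distinguish between the following two cases, given integer observation matrices and an integer $n$.*

1. *Some design of size $n$ satisfies $M(T)\succeq I/2$.*
2. *For every design of size at most $Kn$, at least $m/(36K)$ eigenvalues of the information matrix are at most $2^{-m}$.*

**Proof.** We reduce from Label Cover [3,19,10]. An instance is a regular bipartite graph with $\nu$ vertices and edge set $\mathcal E$, together with a map $\pi_{e,v}:[L]\to[L]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $(a_v)$ satisfies $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. For every $\xi>0$ there is $L$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\xi$ of the edges. (The usual biregular instances become regular when the vertices of each side are duplicated; this preserves the value.) We take $\xi=1/(64K^2)$.

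Each edge $e$ carries $8K+1$ parameters: a scalar $\phi_e$, and the coefficient vector $\boldsymbol\theta_e$ of a polynomial $f_e$ of degree less than $8K$. Thus $m\le9K|\mathcal E|$. Let $\Lambda$ be an integer fixed below, and put $n=\nu+1$. The experiments are as follows.

- Experiment $0$ measures all coordinates of all the $\boldsymbol\theta_e$.
- For a left vertex $u$ and a label $a$, experiment $(u,a)$ measures $\Lambda f_e(\pi_{e,u}(a))+\phi_e$ for each edge $e$ at $u$.
- For a right vertex $v$ and a label $a$, experiment $(v,a)$ measures $\Lambda f_e(\pi_{e,v}(a))$ for each edge $e$ at $v$.

All information matrices are block diagonal, with one block per edge.

Suppose that a labeling satisfies all edges. Select experiment $0$ and the experiments $(v,a_v)$. The quadratic form of block $e$ is $\|\boldsymbol\theta_e\|^2+(y+\phi_e)^2+y^2$, where $y$ is a linear function of $\boldsymbol\theta_e$. It is at least $\|\boldsymbol\theta_e\|^2+\phi_e^2/2$, so case 1 holds.

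Suppose now that no labeling satisfies more than a fraction $\xi$ of the edges, and let $|S|\le Kn\le2K\nu$. Let $\mathcal L_v$ be the set of labels selected at $v$. By regularity, $|\mathcal L_u|+|\mathcal L_v|$ has average at most $4K$ over the edges $uv$. So it is at most $8K$ for at least half of the edges.

If such an edge has $\pi_{e,u}(\mathcal L_u)\cap\pi_{e,v}(\mathcal L_v)\ne\emptyset$, then labels drawn at random from the lists satisfy it with probability at least $1/(16K^2)$. This can occur for at most a quarter of all edges. For at least $|\mathcal E|/4$ edges, the two image sets are therefore disjoint and have at most $8K$ elements in total.

For each of these edges, take $\phi_e=1$. By interpolation, choose $f_e$ equal to $-1/\Lambda$ on the left image set and to $0$ on the right one. Then $\|\boldsymbol\theta_e\|\le\Gamma/\Lambda$, where the integer $\Gamma$ depends only on $K$ and $L$. All selected measurements vanish on this vector, except possibly those of experiment $0$. With $\Lambda=2^m\Gamma$, block $e$ has an eigenvalue at most $2^{-m}$. Since $|\mathcal E|/4\ge m/(36K)$, case 2 holds. $\square$

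Consequently, let $\varepsilon<1/(36K)$ be fixed. Unless $P=NP$, no polynomial-time algorithm using $Kn$ experiments achieves the guarantee of Corollary 4.2 for the $E$-criterion, or for any one fixed $p<0$. This remains true if a loss polynomial in $m$ is allowed in the value of the criterion.

**Remark 4.4** Apart from the value of $C$, the bound (1) is also optimal as an existence statement. Take $M_i=\mathbf e_i\mathbf e_i^T$, unit costs and $s=m\ge2B$. If $|S|\le B$ and $T$ is disjoint from $S$, then $M(T)-M(S)$ has $|T|\ge\frac{|T|}{B}\operatorname{rank}M(S)$ positive eigenvalues.

**Remark 4.5** Optimizing a classical criterion does not give (1). Take $M_0=I$ and $M_i=\frac1{2n}I+\Lambda\,\mathbf e_i\mathbf e_i^T$ for $i\in[m]$, where $m>n$. For $\Lambda$ large, the $D$-optimal exact designs of size $n$ omit experiment $0$. So do the designs of size $n$ maximizing $\operatorname{trace}M(S)^p$, for any fixed $p\in(0,1]$. All of them are beaten by the single experiment $0$ in $m-n$ directions.

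**Remark 4.6** Suppose that only $k$ linearly independent combinations of the parameters are of interest. Their information matrix $\mathcal C(M)\in\mathbb S_k^+$ is superadditive: $\mathcal C(M+M')\succeq\mathcal C(M)+\mathcal C(M')$ [18, Chapter 3]. Apply Theorem 4.1 to the family that has one experiment for each nonempty $T\subseteq[s]$, with matrix $\mathcal C(M(T))$ and cost $c(T)$. We obtain a design *with replications*, of cost at most $B$, whose information matrix $M$ satisfies

$$\mathcal C(M(T))\preceq_{Ck\,c(T)/B}\mathcal C(M)\qquad\text{for all }T\subseteq[s].$$

The number of nuisance parameters does not enter the bound. This is only an existence statement, since the family has exponential size.
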